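\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\child}{child}
\DeclareMathOperator{\cnt}{count}

\title{Simpler Proofs for Trie Entropies with Applications to the XBWT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of a trie measures the space needed for its labels and its shape together. Carfagna and Tosoni recently defined a worst-case and an empirical version of it. The first rests on the formula $\frac1n\prod_c\binom{n}{n_c}$ for the number of $n$-node tries with $n_c$ edges labeled $c$, which has been proved by Lagrange inversion and by the cycle lemma. We obtain this formula from a single double count, in which one edge is cut. We also reprove their indexing theorem: over an alphabet of size $\sigma\le n^\varepsilon$, a trie fits in $n\HH_k+o(n)$ bits for all $k\le\max\{0,\alpha\log_\sigma n-2\}$ at once, where $\alpha,\varepsilon<1$ are constants. Count queries take $O(\log\sigma+\log\log n)$ time per pattern symbol, or $O(1)$ if $\sigma$ is polylogarithmic. The earlier proof uses the dictionaries of Raman, Raman and Rao and of P\u{a}tra\c{s}cu, while ours uses no external theorem. We invoke the former dictionary only for the separate result on constant-time child queries over large alphabets.
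\end{abstract}

\section{Introduction}

A \emph{trie} is a rooted tree with labeled edges in which no node has two outgoing edges with the same label. Raman et al.~\cite{RRR} showed how to navigate a trie in space close to the logarithm of the number of tries with the same size and alphabet. Less space suffices when the labels are predictable. The standard tool for this is the XBWT of Ferragina et al.~\cite{XBWT}, which carries the ideas of the FM-index~\cite{FM} over to trees. Belazzougui~\cite{Bel}, Hon et al.~\cite{Hon}, and Kosolobov and Sivukhin~\cite{KS} gave representations of this kind whose size is an entropy of the labels plus a linear term.

Carfagna and Tosoni~\cite{CT} introduced two entropies, $\HH^{wc}$ and $\HH_k$, that also account for the shape. Their paper rests on three results, each proved with different machinery.
\begin{enumerate}
\item The \emph{counting formula}~\cite[Theorem 3.1]{CT} determines $\HH^{wc}$. Their proof maps tries to binary matrices, characterises the image by \L{}ukasiewicz paths, and applies the cycle lemma~\cite{DM} to column rotations. Prodinger~\cite{Pro} had derived the formula from the Lagrange inversion theorem.
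\item The \emph{reachability} of $\HH_k$~\cite[Theorem 4.7]{CT} is shown by designing an arithmetic coder for tries.
\item The \emph{indexing theorems}~\cite[Theorems 5.4 and 6.1]{CT} give child and count queries in $n\HH_k+o(n)$ bits, for $\sigma\le n^\varepsilon$ and small $k$. They use a compression boosting lemma~\cite{KP}, the dictionary of~\cite{RRR}, and the internal structure of P\u{a}tra\c{s}cu's dictionary~\cite{Pat}.
\end{enumerate}

\paragraph{Our contribution.}
We give simpler proofs of these results, with the same hypotheses and bounds.

For the counting formula, we cut one edge and note that the two resulting tries carry no record of its label. It follows at once that the number of tries divided by $\prod_c\binom n{n_c}$ is the same for all symbol distributions, and a path shows that this ratio is $1/n$. No encoding of tries, cycle lemma or generating function is involved.

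The entropy bounds in the other results all follow from the fact that a binomial probability is at most $1$. For count queries, we observe that a dictionary may waste $o(1)$ bits per \emph{edge}. It is then enough to split an interval of the XBWT until it holds few edges, and to finish with a table lookup. This removes both cited dictionaries from the proof of~\cite[Theorem 6.1]{CT}. For constant-time child queries over large alphabets we keep the data structure used in~\cite{CT,KS}, including the dictionary of~\cite{RRR}, and shorten only its analysis. The origins of the individual techniques are given where they are used.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:count} counts tries. Section~\ref{sec:entropy} proves the entropy inequality and reachability. Sections~\ref{sec:xbwt} and~\ref{sec:fm} treat child and count queries, and Section~\ref{sec:concl} concludes.

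\section{Notation}\label{sec:notation}

\paragraph{Strings.}
The alphabet $\Sigma$ has $\sigma$ symbols, ordered by $\prec$. Its least symbol $\#$ is reserved for padding and labels no edge. The \emph{co-lexicographic} order of strings is the lexicographic order of their reversals. Logarithms are binary, $0\log(x/0)=0$, and $0^0=1$. The model is a RAM with words of $\Theta(\log n)$ bits.

\paragraph{Tries.}
Tries are considered up to isomorphisms preserving the root and the labels, and siblings are ordered by label. A trie $\T$ has $n$ nodes and $n_c$ edges labeled $c$, called \emph{$c$-edges}. The vector $(n_c)_{c\in\Sigma}$ is its \emph{symbol distribution}. The \emph{$k$-context} of a node consists of the last $k$ labels on its path from the root, padded on the left with $\#$ if the path is too short. For $w\in\Sigma^k$, let $n_w$ be the number of nodes with context $w$, and let $n_{w,c}$ be the number of these with an outgoing $c$-edge.

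\paragraph{Bitvectors.}
Positions start at $1$, and $\rank(i,X)$ is the number of ones among the first $i\ge0$ bits of $X$. A \emph{partial rank} query returns $\rank(i,X)$ if $X[i]=1$, and otherwise reports that $X[i]=0$. A \emph{select} query returns the position of the $i$-th one.

\section{On counting tries by symbol distribution}\label{sec:count}

The goal of this section is the following formula.

\begin{theorem}[{\cite{Pro}, \cite[Theorem 3.1]{CT}}]\label{thm:count}
Let $n\ge1$, and assign to each possible edge label $c$ an integer $n_c\ge0$, with $\sum_c n_c=n-1$. The number of tries with symbol distribution $(n_c)$ is
\[
\frac1n\prod_{c}\binom{n}{n_c}.
\]
\end{theorem}

Cutting and reattaching subtrees is the mechanism behind the proofs of Cayley's formula by Clarke~\cite{Cla} and Pitman~\cite{Pit}. Guo and Guo~\cite{GG} combine it with an exchange of two trees, in recurrences on the number of components of a vertex-labeled forest. Among their results are the Narayana numbers, which are the two-label case of the formula. The plan of proving an invariance and then evaluating a degenerate case is that of Bernardi and Morales~\cite{BM}. Here these ideas are needed only for two components and without vertex labels. We know of no earlier appearance of the resulting proof.

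\begin{proof}[Proof of Theorem~\ref{thm:count}]
The case $n=1$ is clear, so let $n\ge2$. For a vector $a=(a_c)$ of nonnegative integers, let $t(a)$ be the number of tries with distribution $a$, and put $\Pi(a)=\prod_c\binom n{a_c}$. Let $e_c$ be the unit vector of the label $c$.

Fix $a$ with sum $n-2$. Let $P$ be the number of ordered pairs of tries whose distributions add up to $a$. Each pair has $n$ nodes in all, and exactly $n-a_c$ of them have no outgoing $c$-edge. Marking one such node gives $(n-a_c)P$ marked pairs. Exchanging the two tries shows that exactly half of these have the mark in the first trie.

Given a pair in this half, add a $c$-edge from the marked node to the root of the second trie. The result is a trie with distribution $a+e_c$ and a distinguished $c$-edge. This is a bijection, whose inverse cuts the distinguished edge. Hence
\[
(a_c+1)\,t(a+e_c)=(n-a_c)\,P/2 .
\]
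Dividing by the binomial identity $(a_c+1)\,\Pi(a+e_c)=(n-a_c)\,\Pi(a)$ gives
\[
\frac{t(a+e_c)}{\Pi(a+e_c)}=\frac{P}{2\,\Pi(a)} .
\]
The right side does not depend on $c$. So, on distributions with sum $n-1$, the ratio $t/\Pi$ is unchanged when one unit moves from one label to another. Move all $n-1$ units to a single label. The only trie is then a path, and the ratio is $1/\binom{n}{n-1}=1/n$.
\end{proof}

For example, take two labels, $n=3$ and $a=(1,0)$. A pair consists of an edge and an isolated node, in either order, so $P=2$. The first display gives $2\,t(2,0)=2$ and $t(1,1)=3$.

\section{Entropies of a trie}\label{sec:entropy}

The worst-case entropy is the logarithm of the number just computed, so $\HH^{wc}(\T)=\sum_c\log\binom n{n_c}-\log n$. The empirical entropy takes contexts into account.

\begin{definition}[{\cite[Definition 4.6]{CT}}]\label{def:Hk}
For $k\ge0$, the $k$-th order empirical entropy $\HH_k(\T)$ is given by
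\[
n\HH_k(\T)=\sum_{w\in\Sigma^k}\sum_{c\in\Sigma}\left(n_{w,c}\log\frac{n_w}{n_{w,c}}+(n_w-n_{w,c})\log\frac{n_w}{n_w-n_{w,c}}\right).
\]
\end{definition}

We need just one fact about this quantity. It merges the usual entropy bound on binomial coefficients with the idea, due to K\"arkk\"ainen and Puglisi~\cite{KP}, of paying separately for blocks that meet several contexts.

\begin{lemma}\label{lem:entropy}
Partition the nodes of $\T$ into sets $S_i$, and let $x_{i,c}$ be the number of nodes of $S_i$ with an outgoing $c$-edge. Call $S_i$ \emph{mixed} if it contains nodes with different $k$-contexts. Then
\[
\sum_i\sum_{c\in\Sigma}\log\binom{|S_i|}{x_{i,c}}\le n\HH_k(\T)+\sigma\sum_{S_i\text{ mixed}}|S_i| .
\]
\end{lemma}

\begin{proof}
For a node $u$ with context $w$ and a symbol $c$, put $\theta=n_{w,c}/n_w$. Charge the pair $(u,c)$ the amount $-\log\theta$ if $u$ has an outgoing $c$-edge, and $-\log(1-\theta)$ otherwise. The charges are nonnegative and sum to $n\HH_k(\T)$.

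Write $L=|S_i|$ and $x=x_{i,c}$. If $S_i$ is not mixed, its nodes share one value of $\theta$. Since $\binom Lx\theta^x(1-\theta)^{L-x}\le1$, the term $\log\binom Lx$ is at most the total charge on $S_i\times\{c\}$. If $S_i$ is mixed, use $\log\binom Lx\le L$.
\end{proof}

\subsection{Reaching the entropy}

Enumerative coding~\cite{Cov} now gives the bound of~\cite[Theorem 4.7]{CT}, which has $n\HH_k(\T)+2$ as its first term. As there, the decoder knows $n$, $\Sigma$ and $k$.

\begin{theorem}\label{thm:reach}
For every $k\ge0$, a trie $\T$ can be encoded in at most $\lceil n\HH_k(\T)\rceil+(\sigma+1)\sigma^k\lceil\log n\rceil$ bits.
\end{theorem}

\begin{proof}
Assume $n\ge2$. Store all the numbers $n_{w,c}$ and, if $k\ge1$, all the numbers $n_w$. Each is less than $n$, so this costs at most the second term.

For each $w$ and $c$, list the nodes with context $w$ in pre-order, and record in a bitvector which of them have an outgoing $c$-edge. These bitvectors determine $\T$: a depth-first traversal knows the context of each node it reaches, and reads the node's outgoing labels from the next unread bits for that context. Given the stored numbers, there are at most $\prod_{w,c}\binom{n_w}{n_{w,c}}$ possible families of bitvectors. By Lemma~\ref{lem:entropy}, applied to the partition by contexts, the index of the actual family takes at most $\lceil n\HH_k(\T)\rceil$ bits.
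\end{proof}

\section{The XBWT in entropy-bounded space}\label{sec:xbwt}

Let $u_1,\dots,u_n$ be the nodes in the co-lexicographic order of their paths from the root. The XBWT of $\T$ consists of $\sigma$ bitvectors $B_c$ of length $n$, where $B_c[i]=1$ exactly when $u_i$ has an outgoing $c$-edge~\cite{Bel,Pre}. The query $\child(i,c)$ returns $j$ if that edge leads to $u_j$, and $-1$ if there is no such edge. For $0\le i\le n$, put
\[
F_c(i)=1+\sum_{c'\prec c}n_{c'}+\rank(i,B_c)\quad(c\ne\#),\qquad F_\#(i)=\min\{i,1\}.
\]
The following is the basic property of the transform~\cite{XBWT}.

\begin{lemma}\label{lem:nav}
If $B_c[i]=1$, then $\child(i,c)=F_c(i)$. If the nodes with context $p$ are $u_{i+1},\dots,u_j$, where $0\le i\le j\le n$, then the nodes with context $pc$ are $u_{F_c(i)+1},\dots,u_{F_c(j)}$. In particular, the nodes with any given context are consecutive.
\end{lemma}

\begin{proof}
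The root comes first. The other nodes are sorted by incoming label, with ties broken by the order of their parents. So for $c\ne\#$, the $c$-children of $u_1,\dots,u_i$ occupy positions $F_c(0)+1,\dots,F_c(i)$, in order. This gives the first two claims for $c\ne\#$. Only the root can have context $p\#$, and it does exactly when it has context $p$, which gives the case $c=\#$. The last claim follows by induction from the empty context.
\end{proof}

We use the layout of Kosolobov and Sivukhin~\cite{KS}. Cut each $B_c$ into \emph{blocks} of length $b=\lceil\sigma\log^2n\rceil$, the last possibly shorter. A \emph{directory} stores, for each block, the address of its encoding, its number of ones, and the value of $F_c$ just before it. Thus $F_c(i)$ is found with at most one rank query inside a block.

Call a way of encoding blocks \emph{tight} if a block of length $L$ with $x$ ones takes at most
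\[
\log\binom Lx+o(x+\log^2n)
\]
bits, uniformly over blocks as $n\to\infty$.

\begin{lemma}\label{lem:blocks}
Fix constants $0\le\alpha,\varepsilon<1$, and let $\sigma\le n^\varepsilon$. With a tight encoding, the blocks and the directory take at most $n\HH_k(\T)+o(n)$ bits, simultaneously for all integers $k$ with
\begin{equation}\label{eq:k}
0\le k\le\max\{0,\alpha\log_\sigma n-2\}.
\end{equation}
\end{lemma}

\begin{proof}
There are $\sigma\lceil n/b\rceil=O(n/\log^2n)$ blocks, with $n-1$ ones in all. So the directory and the terms $o(x+\log^2n)$ add up to $o(n)$ bits.

The block boundaries partition $u_1,\dots,u_n$ into intervals. Since equal contexts are consecutive, at most $\sigma^k-1$ of these intervals are mixed. By Lemma~\ref{lem:entropy}, the terms $\log\binom Lx$ add up to at most $n\HH_k(\T)+\sigma(\sigma^k-1)b$. The last summand is zero for $k=0$. For the other $k$ in~\eqref{eq:k}, it is at most $2\sigma^{k+2}\log^2n\le2n^\alpha\log^2n=o(n)$.
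\end{proof}

\begin{theorem}[{\cite[Theorem 5.4]{CT}}]\label{thm:child}
Fix constants $0\le\alpha,\varepsilon<1$, and let $\sigma\le n^\varepsilon$. The XBWT of $\T$ can be stored in at most $n\HH_k(\T)+o(n)$ bits, simultaneously for all $k$ in~\eqref{eq:k}, so that $\child(i,c)$ takes $O(1)$ time.
\end{theorem}

\begin{proof}
By~\cite[Theorem 4.6]{RRR}, a bitvector of length $L$ with $x$ ones can be stored in $\lceil\log\binom Lx\rceil+o(x)+O(\log\log L)$ bits, with partial rank and select in $O(1)$ time. This encoding is tight, since its $o(x)$ term is uniformly $o(x)$ for $x\ge\log n$ and is $O(\log n)$ otherwise. Use it for every block, and apply Lemmas~\ref{lem:nav} and~\ref{lem:blocks}.
\end{proof}

\section{An elementary FM-index for tries}\label{sec:fm}

For $p\in\Sigma^m$, the query $\cnt(\T,p)$ returns the number of nodes whose $m$-context is $p$. We prove the next theorem without using Theorem~\ref{thm:child} or any cited result.

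\begin{theorem}[{\cite[Theorem 6.1]{CT}}]\label{thm:fm}
Fix constants $0\le\alpha,\varepsilon<1$. In each of the following cases, the XBWT of $\T$ can be stored in at most $n\HH_k(\T)+o(n)$ bits, simultaneously for all $k$ in~\eqref{eq:k}, so that $\cnt(\T,p)$ for $p\in\Sigma^m$ takes
\begin{enumerate}
\item $O(m(\log\sigma+\log\log n))$ time, if $\sigma\le n^\varepsilon$;
\item $O(m)$ time, if $\sigma\le(\log n)^{O(1)}$.
\end{enumerate}
\end{theorem}

All we need is a tight encoding with fast rank queries. Put $f=\lceil(\log n)^{1/3}\rceil$, and assume $n\ge3$, so that $f\ge2$. As in~\cite{Pag,RRR}, we store small pieces by their index and decode them with a table. Those constructions use pieces of short \emph{length}, which are too numerous when $\sigma n$ bits must be covered. We use pieces with \emph{few ones}.

\begin{lemma}\label{lem:dense}
Fix an integer $d\ge1$. A bitvector of length $L\le n$ with $x$ ones can be stored in
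\[
\log\binom Lx+O\!\left(\frac{x\log f}{f}+\Bigl(1+\frac{L}{f^d}\Bigr)\log n\right)
\]
bits so that rank takes $O(1)$ time, given a table of $n^{o(1)}$ bits that depends only on $n$ and $d$.
\end{lemma}

\begin{proof}
Cut the bitvector into \emph{chunks} of length $f^d$, and make each chunk the root of a tree of intervals. An interval at depth $h$ with more than $f^2$ ones is cut into at most $f$ children of length $f^{d-h-1}$. In every cut the last piece may be shorter. The trees have height less than $d$. The intervals at one depth are disjoint, so at most $x/f^2$ of them are cut. Hence there are at most $dx/f$ intervals besides the chunks.

Store a leaf of length $\ell$ with $y\le f^2$ ones as its lexicographic index among the $\binom\ell y$ bitvectors with these parameters. The product of these binomials over all leaves is at most $\binom Lx$, because it counts some of the bitvectors of length $L$ with $x$ ones. So the indices take at most $\log\binom Lx$ bits, plus one bit per leaf for rounding.

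Give each interval a fixed-size record, with the records of siblings adjacent. It holds the interval's length, its number of ones, the number of ones before it in its chunk, and a pointer to its first child or to its index. A chunk has at most $df^d$ records and $f^d$ index bits. With pointers relative to the chunk, a record therefore takes $O(\log f)$ bits. An array with $O(\log n)$ bits per chunk locates the chunk's records and indices, and gives the number of ones before it. This proves the space bound.

A query descends, with one division per level, to the leaf containing the given position. It remains to find the rank inside that leaf. This is determined by $\ell$, $y$, the offset and the index, which together have $O(f^2\log f)=o(\log n)$ bits. So a table of all answers has $n^{o(1)}$ bits.
\end{proof}

For large alphabets a block can be so sparse that the term $L/f^d$ matters. We then store the low bits of each position explicitly, as in the code of Elias and Fano~\cite{Eli,Fan}. The idea of taking many more buckets than ones, to make the loss negligible, is from~\cite[Section 4]{RRR}.

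\begin{lemma}\label{lem:sparse}
Given the table of Lemma~\ref{lem:dense} for $d=5$, a bitvector of length $L\le n$ with $x$ ones can be stored in $\log\binom Lx+O(x(\log f)/f+\log n)$ bits so that rank takes $O(1+\log L)$ time.
\end{lemma}

\begin{proof}
The case $x=0$ is trivial. Since $\log n\le f^3$, Lemma~\ref{lem:dense} with $d=5$ gives the claim, with constant query time, whenever $L\le3xf$. Otherwise, choose a power of two $s$ with $L/(2xf)<s\le L/(xf)$, so that $s\ge2$. Write the position of the $i$-th one as $q_is+r_i$, with $0\le r_i<s$.

Store $L$, $x$, $s$ and an array of the $r_i$, in $x\log s+O(\log n)$ bits. Let $Y$ be the bitvector of length $L'=\lfloor L/s\rfloor+x$ whose $i$-th one is at position $q_i+i$, that is, after exactly $q_i$ zeros. Since $L'\le3xf<L$, we can store $Y$ as in the first case. The space bound follows because $x\le sx\le L/f$ gives
\[
\frac{s^x\binom{L'}{x}}{\binom Lx}\le\frac{(L+sx)^x/x!}{(L-x)^x/x!}\le\left(\frac{f+1}{f-1}\right)^{x}=2^{O(x/f)} .
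\]

Consider a rank query at position $qs+r$, with $0\le r<s$. Let $N(z)$ be the number of $i$ with $q_i\le z$, so $N(-1)=0$. For $z\ge0$, this is the number of ones in the longest prefix of $Y$ with at most $z$ zeros, so a binary search with rank queries on $Y$ finds it. The answer is $N(q-1)$ plus the number of $i$ with $N(q-1)<i\le N(q)$ and $r_i\le r$. The $r_i$ increase in this range, so one more binary search suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fm}]
In case 1, store every block by Lemma~\ref{lem:sparse}. Rank in a block takes $O(\log b)=O(\log\sigma+\log\log n)$ time. In case 2, choose a constant $d$ with $f^d\ge b$ and store every block by Lemma~\ref{lem:dense}, so that rank takes $O(1)$ time. In this case $\sigma\le\sqrt n$ for large $n$.

In both cases a block exceeds $\log\binom Lx$ by $O(x(\log f)/f+\log n)$ bits, so the encoding is tight. All blocks share one table of $n^{o(1)}$ bits, and Lemma~\ref{lem:blocks} gives the space bound.

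To answer $\cnt(\T,p)$, start with $(i,j)=(0,n)$. For each symbol $c$ of $p$, from left to right, replace $(i,j)$ by $(F_c(i),F_c(j))$. By Lemma~\ref{lem:nav}, the answer is the final value of $j-i$. This takes at most $2m$ rank queries in blocks.
\end{proof}

As in~\cite{CT}, one structure can serve both kinds of query. In case 2, the structure above already answers $\child(i,c)$ in $O(1)$ time. In case 1, the structure of Theorem~\ref{thm:child} also meets the time bound for counting, since a binary search over select gives rank in a block in $O(\log b)$ time.

\section{Conclusions}\label{sec:concl}

The number of tries with a given symbol distribution follows from cutting one edge, and the factor $1/n$ is read off from a path. One binomial inequality gives the entropy bounds for both compression and indexing. Splitting intervals by their number of ones then gives count queries within the time and space bounds of~\cite{CT}, for the same alphabets and orders $k$. The only external theorem we used is the dictionary of~\cite{RRR}, for constant-time child queries over large alphabets. We do not have a comparably short replacement for it.

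\end{document}
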